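# Approximating Frequent $k$-mers by Sampling: a Proof without VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SAKEIMA of Pellegrina, Pizzi, and Vandin approximates the $k$-mers of frequency at least $\theta$ in a dataset by sampling bags of $\ell\le 1/\theta$ positions. Its sample size bound comes from the sampling theorem for range spaces of bounded VC dimension, with a constant estimated by experiment. We replace this argument by Markov's inequality, Hoeffding's lemma, and a union bound. The new argument takes less than a page. It gives a bound of the same form, with an explicit constant, for all parameters. It gives the published bound itself when $\min(2\ell,\sigma^k)\ge256$, where $\sigma$ is the size of the alphabet. A longer but still elementary estimate of binomial tails gives the published constant for the remaining parameters, so the theorem holds exactly as stated.

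## 1 Introduction

Counting the substrings of length $k$, or *$k$-mers*, of a set of reads is a basic step in the analysis of sequencing data. When only the frequent $k$-mers matter, as in the comparison of metagenomic datasets, a random sample can stand in for the dataset. Pellegrina, Pizzi, and Vandin [1] proposed to sample *bags* of $\ell$ positions and to record the bags in which each $k$-mer occurs. Their main result [1, Proposition 5] bounds the number of bags needed to estimate all frequencies simultaneously.

The argument of [1] bounds the VC dimension of a range space of bags and then applies the optimal sampling theorem for such spaces [2, 3]. That theorem is proved by chaining, and it contains an unspecified constant $c$. The published bound sets $c=1/2$ on the strength of experiments [4]. The later algorithm SPRISS [5] is analyzed in the same way, using pseudodimension. As we show in Section 2.2, the value $c=1/2$ is not valid for general range spaces. This route therefore establishes the bound only up to a constant factor.

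Other works control many estimates at once by exploiting the fact that most have small variance. The closest to ours is SILVAN [6], whose sample size for betweenness centrality depends on the sum of the quantities being estimated. Related bounds are known for Bernoulli means and for discrete distributions in the maximum norm [7, 8]. Hsu, Kakade, and Zhang [9] and Minsker [10] replace the dimension in matrix tail bounds by a sum of variances, by applying Markov's inequality to a function that vanishes at the origin. We borrow that idea. Minsker's inequality, applied to diagonal matrices, already gives a bound of the right order. However, its Bernstein-type exponent loses a constant factor against the bound of [1]. We know of no earlier proof of that bound with its stated constant.

**Our Contribution.** First, we show in a few lines that the factor $2$ in Hoeffding's inequality for a binomial variable can be replaced by $10p(1-p)$, in the range of deviations relevant here. These factors add up to at most $10\ell$ over all $k$-mers, so a plain union bound suffices. This argument (Section 3) replaces both the VC dimension bound and the sampling theorem. It proves the result with the published leading constant $2$ when $\min(2\ell,\sigma^k)\ge256$, and with leading constant $6$ always.

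Second, we obtain the constant $2$ when $\min(2\ell,\sigma^k)<256$ as well (Section 4). This part uses Stirling's formula and calculus. It is a case analysis with numerical constants, and it is longer than Section 3. It is needed only for a claim that the VC argument does not establish.

## 2 Preliminaries

Let $\mathcal D$ be a dataset of reads over an alphabet of size $\sigma$. The frequency $f_{\mathcal D}(A)$ of a $k$-mer $A$ is the fraction of the $k$-mer positions of $\mathcal D$ at which $A$ occurs. The frequencies of the $\sigma^k$ possible $k$-mers sum to $1$. If $\sigma=1$ there is nothing to estimate and all the guarantees below hold with certainty, so we assume $\sigma\ge2$.

### 2.1 Bags of Positions and Guarantees

A *bag* consists of $\ell$ independent, uniformly random positions. A sample $P_\ell$ consists of $m$ independent bags. Let $S_A$ be the number of bags in which $A$ occurs, and let $\hat f_{P_\ell}(A)=S_A/(m\ell)$.

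Throughout, $0<\varepsilon<\theta\le1/\ell$ and $0<\delta<1$. The condition $\ell\theta\le1$ is implicit in [1], where it is needed to define $\theta'$ below. Set
$$d=\lfloor\log_2\min(2\ell,\sigma^k)\rfloor .$$
The result to be proved is the following.

**Proposition 1 ([1, Proposition 5]).** *Let $\ell\ge1$ be an integer and suppose that*
$$m\ge\frac{2}{(\ell\varepsilon)^2}\Big(d+\ln\frac1\delta\Big).\tag{1}$$
*Then, with probability at least $1-\delta$, the following hold for every $k$-mer $A$, where $f=f_{\mathcal D}(A)$ and $\hat f=\hat f_{P_\ell}(A)$:*

1. *if $f\ge\theta'=1-(1-\ell\theta)^{1/\ell}$, then $\hat f\ge\theta-\varepsilon/2$;*
2. *if $\hat f\ge\theta-\varepsilon/2$, then $f\ge\theta-\varepsilon$;*
3. *$f\ge\hat f-\varepsilon/2$;*
4. *if $\hat f\ge\varepsilon/2$, then $f\ge1-(1-\ell(\hat f-\varepsilon/2))^{1/\ell}$;*
5. *if $\ell(\hat f+\varepsilon/2)\le1$, then $f\le1-(1-\ell(\hat f+\varepsilon/2))^{1/\ell}$.*

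### 2.2 The Constant in the VC Dimension Bound

The sampling theorem says that, in VC dimension $v$, a sample of $m\ge c\,t^{-2}(v+\ln(1/\delta))$ independent points estimates the measure of every range within $t$, with probability at least $1-\delta$. We will not use it, but we note that it fails for $c=1/2$.

Take the uniform distribution on $\{0,1\}^2$ and the ranges $\{z_1=1\}$, $\{z_2=1\}$, and $\{z_1\ne z_2\}$. Each has measure $1/2$, and $v=1$. With probability $5/8$, three sample points take at most two distinct values, and then some range contains all of them or none. Yet $c=1/2$ would allow $m=3$, $t=0.499$, and $\delta=0.62<5/8$.

## 3 A Simple Proof by a Union Bound

### 3.1 A Tail Bound Proportional to the Variance

We use Hoeffding's lemma [11]: a centered random variable $X$ with values in an interval of length $1$ satisfies $\mathbb E e^{\lambda X}\le e^{\lambda^2/8}$ for all real $\lambda$.

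**Proposition 2.** *Let $S\sim\mathrm{Bin}(m,p)$ and $q=1-p$. If $0<t\le1/2$ and $x=2mt^2\ge1$, then*
$$\Pr(|S/m-p|>t)\le10\,pq\,e^{-x}.$$

*Proof.* Let $Y=S-mp$ and $M(\lambda)=pe^{\lambda q}+qe^{-\lambda p}$. Differentiating $\mathbb Ee^{\lambda Y}=M(\lambda)^m$ gives
$$\mathbb E[Ye^{\lambda Y}]=mpq\,M(\lambda)^{m-1}(e^{\lambda q}-e^{-\lambda p}).$$
Let $\lambda>0$. Subtract the same identity at $-\lambda$, and use $M(\pm\lambda)\le e^{\lambda^2/8}$:
$$\mathbb E[Y\sinh\lambda Y]\le mpq\,e^{(m-1)\lambda^2/8}(\sinh\lambda p+\sinh\lambda q).$$
Comparing power series gives $\sinh\lambda p+\sinh\lambda q\le\sinh\lambda\le\lambda e^{\lambda^2/6}$. For $\lambda=4t\le2$, the expectation is therefore at most $4mt\,pq\,e^{x+1/6}$.

The function $y\sinh\lambda y$ is nonnegative, even, and increasing in $|y|$. By Markov's inequality,
$$\Pr(|Y|>mt)\le\frac{4pq\,e^{x+1/6}}{\sinh2x}=\frac{8e^{1/6}}{1-e^{-4x}}\,pq\,e^{-x}\le10\,pq\,e^{-x}.\qquad\square$$

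### 3.2 From the Tail Bound to the Guarantees

Let $\Phi(f)=1-(1-f)^\ell$. This is an increasing bijection of $[0,1]$, with $\Phi(f)\le\ell f$ and $\Phi(\theta')=\ell\theta$. The count $S_A$ is binomial with parameters $m$ and $p_A=\Phi(f_{\mathcal D}(A))$, and
$$\sum_Ap_A\le\ell.\tag{2}$$
Set $t=\ell\varepsilon/2<1/2$ and $x=2mt^2$. Let $\mathcal B$ be the event that $|S_A/m-p_A|>t$ for some $A$.

**Proposition 3.** *Outside $\mathcal B$, all five guarantees of Proposition 1 hold. Moreover, with $V=\min(\ell,\sigma^k/4)$, we have $\Pr(\mathcal B)\le\delta$ whenever*
$$m\ge\frac{2}{(\ell\varepsilon)^2}\Big(\ln(10V)+\ln\frac1\delta\Big).\tag{3}$$

*Proof.* Outside $\mathcal B$, every $k$-mer satisfies
$$\ell(\hat f-\varepsilon/2)\le\Phi(f)\le\ell(\hat f+\varepsilon/2).$$
The right inequality and $\Phi(\theta')=\ell\theta$ give guarantee 1. The left inequality and $\Phi(f)\le\ell f$ give guarantee 3, which implies guarantee 2. Applying $\Phi^{-1}$ gives guarantees 4 and 5.

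By (2) and $p(1-p)\le1/4$, we have $\sum_Ap_A(1-p_A)\le V$. Condition (3) says that $x\ge\ln(10V/\delta)$, which exceeds $1$ because $V\ge1/2$. Proposition 2 and a union bound give $\Pr(\mathcal B)\le10Ve^{-x}\le\delta$. $\square$

Since $V<2^d$, we have $\ln(10V)<\ln10+d\ln2$. This is at most $d$ for $d\ge8$, and at most $3d$ for all $d\ge1$. **Proposition 1 is thus proved when $\min(2\ell,\sigma^k)\ge256$, and for all parameters with $6$ in place of the leading $2$.**

In the intended applications, (3) asks for fewer bags than (1). For example, with $\sigma=4$, $k=31$, and $\ell=10^7$, the term $d=24$ is replaced by $\ln(10V)<18.5$.

## 4 Refined Bounds for Small Parameters

We now sharpen the constant in Proposition 2 enough to obtain (1) for every $d$.

Let $S\sim\mathrm{Bin}(m,p)$, $0<t<1/2$, and $x=2mt^2\ge1$. Then $m\ge3$, and $t\ge\tau$, where $\tau=1/\sqrt{2m}$. Define
$$T(p)=e^x\Pr(S>m(p+t)),\qquad R(p)=T(p)+T(q)=e^x\Pr(|S/m-p|>t).$$
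Since $R(0)=R(1)=0$, we assume $0<p<1$.

The upper tail is empty if $q\le t$. Otherwise it is $\{S\ge m-j\}$, where $j$ is the largest integer strictly below $m(q-t)$. We call $j$ the *index* of the tail, and write
$$h=m-j,\qquad a=h/m,\qquad y=h-mp=mq-j .$$
Then $y>mt\ge\sqrt{m/2}$, so $h\ge2$.

The lower tail is treated by exchanging $p$ and $q$, and we denote its index by $j'$. If both tails are nonempty, then
$$j+j'<m-\sqrt{2m}.\tag{4}$$

### 4.1 Bounds on a Single Tail

The ratio of a nonempty tail to its Chernoff bound is
$$\rho=\binom mh a^h(1-a)^j\,\frac{\Pr(S\ge h)}{\Pr(S=h)}.$$
We estimate the Chernoff bound and $\rho$ separately. Let $\psi(u)=\frac1{4u(1-u)}-1$, which is convex and nonnegative on $(0,1)$, and let $g=e^{-\psi}$. Then $g(u)=g(1-u)\le1$, and $g$ increases on $(0,1/2]$. We also have
$$g(u)^2\le\tfrac{64}{27}u,\qquad g(u)\le2.9u,\qquad g(u)/u\text{ decreases for }u\ge0.229.\tag{5}$$
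The first bound follows from $g\le1/(1+\psi)=4u(1-u)$ and $u(1-u)^2\le4/27$. For the others, the derivative of $g(u)/u$ has the sign of $1-6u+8u^2-4u^3$. This cubic is decreasing and vanishes in $(0.228,0.229)$, so $g(u)/u\le g(0.229)/0.228<2.9$.

The next lemma evaluates the exponent at $p+t/3$, as Massart does in [12].

**Lemma 1.** *A nonempty tail satisfies $T(p)\le\rho\,g(p+t/3)^x$. If $m\ge5$ and $p\le1/2$, it also satisfies $T(p)\le5.4\rho p$.*

*Proof.* Let $W$ have density $2(1-z)$ on $[0,1]$, so that $\mathbb EW=1/3$. The function
$$\Delta(s)=4m\int_p^{p+s}(p+s-u)\psi(u)\,du=2ms^2\,\mathbb E\psi(p+sW)$$
increases with $s$, and
$$\ln\frac{a^h(1-a)^j}{p^hq^j}=m\int_p^a\frac{a-u}{u(1-u)}\,du=2m(a-p)^2+\Delta(a-p)\ge x+\Delta(t).$$
Hence $T(p)\le\rho e^{-\Delta(t)}$. Jensen's inequality gives $\Delta(t)\ge x\psi(p+t/3)$, which is the first claim.

For the second, let $s=1/\sqrt{10}\ge\tau$, $w=s/p$, and $b=\sqrt{5/2}$. The function $\psi_0(u)=(1/u+u-3)/4$ is decreasing on $(0,1)$ and is at most $\psi$. Therefore
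$$\Delta(t)\ge\Delta(\tau)\ge\mathbb E\psi_0(p+sW)\ge\ln w+\chi(w)+\frac s{12}-\frac34,$$
where $\chi(w)=b\,[(1+1/w)\ln(1+w)-1]-\ln w$.

We have $w^2\chi'(w)=(b-1)w-b\ln(1+w)$. The right side is convex, vanishes at $0$, is negative at $4.75$, and tends to infinity. So $\chi$ is least at its unique critical point $w_*>4.75$, where
$$\chi(w_*)=(b-1)w_*-1-\ln w_*>0.2 .$$
Thus $e^{-\Delta(t)}\le e^{0.55-s/12}\,p/s<5.4p$. $\square$

To bound $\rho$, we use the classical method of comparing consecutive binomial probabilities [13].

**Lemma 2.** *Let $m\ge5$. Then $\rho\le e/6$ if $j\ge2$, and also if $j=1$ and $p\le1/3$. If $j=1$, then $\rho\le1/2$ for $m\ge8$, and $\rho\le0.488$ for $m\ge10$.*

*Proof.* Note that $e/6>0.453$. Let $c_j=j^je^{-j}/j!$, a decreasing sequence. We use Stirling's formula in the form that $i!\,e^i/i^{i+1/2}$ decreases to $\sqrt{2\pi}$. It gives $c_j\le1/\sqrt{2\pi j}$ and $\binom mha^h(1-a)^j\le c_j/\sqrt a$.

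*Case $j\ge3$.* Consecutive terms of the tail have ratio at most $jp/(hq)$. Summing a geometric series gives
$$\frac{\Pr(S\ge h)}{\Pr(S=h)}\le\frac{hq}y=a\Big(1+\frac jy\Big)\le a\big(1+\sqrt{2j(1-a)}\big).$$
Hence $\rho\le c_3\sqrt a+\sqrt{a(1-a)/\pi}$. The AM–GM bounds $\sqrt a\le\frac25+\frac58a$ and $\sqrt{a(1-a)}\le\frac7{18}a+\frac9{14}(1-a)$ give $\rho<0.4524$.

*Case $j=2$.* Here $\rho\le c_2(1+2v+2v^2)/\sqrt a$, where, with $z=\sqrt{m/2}$,
$$v=\frac p{(m-1)q}\le\frac{2z^2-2-z}{(2z^2-1)(2+z)}\le\frac5{32}.$$
The last step is the inequality $10z^3-44z^2+27z+54\ge0$, whose left side has minimum greater than $2$ on $z\ge0$. For $m\ge6$ we have $a\ge2/3$, so $\rho<0.452$. For $m=5$ we have $v<0.1$ and $a=3/5$, so $\rho<0.43$.

*Case $j=1$.* Here $\rho=(1-\frac1m)^{m-1}(1+\frac p{mq})$. If $p\le1/3$, this is at most $0.8^4\cdot1.1<0.451$. In general $mq=1+y$, so
$$\rho\le\frac1e+\frac{(1-1/m)^{m-1}}{1+\sqrt{m/2}}.$$
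This bound decreases with $m$. It is below $1/2$ at $m=8$ and below $0.488$ at $m=10$. $\square$

The remaining tails are bounded by their values at deviation $\tau$. Let $L_j=\Pr(\mathrm{Bin}(m,a-\tau)\ge h)$.

**Lemma 3.** *A tail of index $j$ satisfies $T(p)\le eL_j$.*

*Proof.* Let $F(u)=\Pr(\mathrm{Bin}(m,u)\ge h)$. For $u\le a$, termwise differentiation gives
$$F'(u)\ge\frac{h-mu}{u(1-u)}F(u)\ge4m(a-u)F(u).$$
So $F(u)e^{2m(a-u)^2}$ increases on $(0,a]$. Its value at $p$ is at least $T(p)$, and its value at $a-\tau\ge p$ is $eL_j$. $\square$

Explicitly, $L_0=(1-\tau)^m$ and $L_1=(1-u)^{m-1}(1+(m-1)u)$ with $u=\tau+1/m$. Table 1 covers $m\le10$. For $m\ge11$, put $z=\sqrt{m/2}$. Then $\ln(1-u)\le-u-u^2/2$ and $(m-1)u\ge2$ give
$$L_0\le e^{-z-1/4}\le0.351\,\tau,\qquad L_1\le(2+z)e^{-1-z}<1/6.\tag{6}$$

**Table 1.** Lower bounds for $\tau$, and upper bounds for $L_0$, $L_1$, and $G=g(4\tau/3)/6$.

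| $m$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $\tau$ | .4082 | .3535 | .3162 | .2886 | .2672 | .2500 | .2357 | .2236 |
| $L_0$ | .2073 | .1747 | .1495 | .1296 | .1135 | .1002 | .0890 | .0796 |
| $L_1$ | .1659 | .1752 | .1679 | .1571 | .1459 | .1351 | .1251 | .1160 |
| $G$ | | | .1626 | .1576 | .1524 | .1471 | .1421 | .1372 |

For $m\le4$, the only other possible index is $j=2$ with $m=4$, and there $L_2\le6(1/2-\tau)^2<0.13$. The three lemmas now give, for every $p$,
$$T(p)\le\begin{cases}0.564&m=3,\\0.477&m=4,\\0.168e&m=5,\\e/6&m\ge6.\end{cases}\tag{7}$$

### 4.2 Bounds on Both Tails

**Proposition 4.** *Let $0<t<1/2$ and $x=2mt^2\ge1$. Then:*

- *(a) $R(p)\le e/3$ if $m\ge5$, and also if $m=3$ and $t\le4/9$;*
- *(b) $R(p)\le ep$;*
- *(c) $R(p)\le e^2p/3$ if $x\ge2$.*

*Proof of (a).* By (7), we may assume that $m\in\{3,5\}$ and that both tails are nonempty. For $m=5$, (4) gives $j+j'\le1$, so $R\le e(L_0+L_1)<e/3$. For $m=3$, it gives $j=j'=0$. Since $p,q>\tau$,
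$$R=(1-3pq)e^x\le(1-3\tau(1-\tau))\,e^{32/27}<0.901<e/3 .$$

*Proof of (b) for $m\ge5$.* Suppose first that $p\le t$, so that the lower tail is empty. Then
$$R(p)\le0.9\,ep.\tag{8}$$
For $p\ge0.19$ this follows from (7). For $p<0.19$ we have $m(q-t)>1$, so $j\ge1$, and it follows from Lemmas 1 and 2.

By (a), it remains to treat $t<p<1/3$. Again $j\ge1$, so $T(p)\le\frac e6g(p+t/3)$. There are three cases for the lower tail.

- If $j'\ge2$, then $T(q)\le\frac e6g(p-t/3)$. By (5), $R\le\frac e6\cdot2.9\cdot2p<ep$.
- If $j'=1$, then $1<m(p-t)\le2$. Thus $1/m+\tau<1/3$, which forces $m\ge10$. Then $mt>2\ge m(p-t)$, so $t>p/2$. Consequently
$$R\le2.9\Big[\frac e6\Big(p+\frac t3\Big)+0.488\Big(p-\frac t3\Big)\Big]\le2.9\Big[\frac e6\cdot\frac76+0.488\cdot\frac56\Big]p<ep .$$
- If $j'=0$, Lemma 3 and $\tau\le t<p$ give
$$\frac R{ep}\le\frac{g(4p/3)}{6p}+\frac{L_0}\tau .$$
For $m\ge11$, (5) and (6) bound this by $0.645+0.351<1$. For $5\le m\le10$, the monotonicity in (5) bounds it by $(G+L_0)/\tau$, which is below $1$ by Table 1.

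*Proof of (b) for $m\in\{3,4\}$.* Suppose that $p>t$. For $m=4$, (7) gives $R\le0.954<e\tau<ep$. For $m=3$, use (a) if $t\le4/9$, and otherwise use $R\le1.128<4e/9<ep$.

Now let $p\le t$, so that $R=T(p)$. By (7) we may assume $p<0.21$. If $h\ge3$, then $R\le4p^3e^2<ep$. If $h=2$, then $p<2/m-t$, and so
$$R/p\le\binom m2\Big(\frac2m-t\Big)e^{2mt^2}.$$
For $m=3$, the right side increases on $[\tau,1/2]$ and ends at $e^{3/2}/2<e$. For $m=4$, it decreases and starts at $(3-6\tau)e<e$.

*Proof of (c).* Here $m\ge1/t^2>4$. By (8) and (a), we may assume $t<p<1/e$. Then $m\ge8$ and $j\ge1$. Lemmas 1 and 2 and (5) give $T(p)\le\frac{32}{27}(p+t/3)$.

If $j'\ge1$, they also give $T(q)\le\frac{32}{27}(p-t/3)$, so $R\le\frac{64}{27}p<e^2p/3$.

If $j'=0$, use $m\ge x/(2p^2)$ and $\ln q\le-p-p^2/2$ to get
$$T(q)=q^me^x\le e^{x(3/4-1/(2p))}\le e^{3/2-1/p}\le e^{5/2-e}\,p .$$
The last step holds because $e^{-1/p}/p$ increases on $(0,1)$. Hence $R\le(\frac{128}{81}+0.81)p<e^2p/3$. $\square$

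### 4.3 The Sample Size Bound for All Parameters

*Proof of Proposition 1.* Use the notation of Section 3.2, and put $N=\sigma^k$. Condition (1) reads $x\ge d+\ln(1/\delta)$. By Proposition 3, it suffices to prove $e^x\Pr(\mathcal B)\le e^d$. The union bound gives $e^x\Pr(\mathcal B)\le\sum_AR(p_A)$. We will use the inequality $2^i-1\le3e^{i-2}$, valid for integers $i\ge2$.

Suppose that $2\ell\le N$, so that $\ell\le2^d-1$. If $d=1$, then (2) and Proposition 4(b) bound the sum by $e$. If $d\ge2$, then (2) and Proposition 4(c) bound it by $e^2\ell/3\le e^d$.

Suppose now that $N<2\ell$, so that $\ell\ge2$ and $N\le2^{d+1}-1$. If Proposition 4(a) applies, the sum is at most $Ne/3\le e^d$. Otherwise $m\le4$, so $x<2$, $d=1$, and $N\le3$. For $N=2$, (7) bounds the sum by $4\cdot0.564<e$. Two cases with $N=3$ are left.

*Case $m=3$ and $t>4/9$.* The most frequent $k$-mer has $1-p_A\le(2/3)^\ell\le4/9$, so its upper tail is empty. Its lower tail contributes at most $\max\{eL_1,(4/9)^3e^{3/2}\}<0.451$. By (7), the sum is at most $0.451+4\cdot0.564<e$.

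*Case $m=4$.* Let $A,B,C$ be the three $k$-mers, and let $E_A^+$ and $E_A^-$ denote the upper and lower tail events of $A$. A bag misses both $A$ and $B$ with probability
$$(1-f_{\mathcal D}(A)-f_{\mathcal D}(B))^\ell\le(1-p_A)(1-p_B).$$
So a bag containing $A$ is no more likely to contain $B$ than a bag missing $A$. It follows that $\Pr(E_B^-\mid S_A)$ is a nondecreasing function of $S_A$, and hence that $\Pr(E_A^+\cap E_B^-)\ge\Pr(E_A^+)\Pr(E_B^-)$. The same holds for every pair of distinct $k$-mers.

List the six events as $E_A^+,E_B^-,E_C^+,E_A^-,E_B^+,E_C^-$, with probabilities $\alpha_1,\dots,\alpha_6$. Removing from each event its intersection with the previous one, as in Hunter's bound [14], gives
$$\Pr(\mathcal B)\le\sum_{i=1}^6\alpha_i-\sum_{i=1}^5\alpha_i\alpha_{i+1}.$$
The right side is nondecreasing in each variable on $[0,1/2]^6$, and $\alpha_i\le0.477e^{-x}$ by (7). Since $x<2$,
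$$e^x\Pr(\mathcal B)\le6\cdot0.477-5\cdot0.477^2e^{-2}<2.71<e.\qquad\square$$

## 5 Conclusion

The guarantees of SAKEIMA rest on a simple fact: the probabilities with which the $k$-mers occur in a bag add up to at most $\ell$. A tail bound proportional to the variance turns this into a sample size bound, without VC dimension or chaining. Sharper estimates of the same tails give the published constant for all parameters. By Proposition 4(b), they also show that $d$ in (1) may be replaced by $1+\ln\ell$.
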